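# Capacitated Vehicle Routing on Trees with (1+ε)u + 1 Vehicles on Every Arc

Claude

*Autonomous unpublished manuscript*

**Summary.** The classical 2-approximation algorithms for capacitated vehicle routing on trees with unsplittable demands are within a factor of 2 on every arc separately. Later improvements of the factor concern only the total distance. We improve the guarantee on each arc. Given a limit on the number of vehicles for every arc, our algorithm either proves that the limits cannot be met, or finds routes that put at most $(1+\varepsilon)u+1$ vehicles on every arc of limit $u$, and one vehicle if $u=1$. Vehicle capacities are respected exactly. For $\varepsilon\le 1/4$, the routes are within a factor of $3/2$ of every limit, and also of the least distance attainable under the limits. The running time is a fixed polynomial times a very large function of $\varepsilon$. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm can avoid the additional vehicle, lower the factor $3/2$, or reduce the excess on all arcs to $O(u^{1-\delta})$ for a fixed $\delta>0$.

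**Key words:** Capacitated vehicle routing on trees; unsplittable demands; arc limits; approximation schemes; bin packing.

## 1 Introduction

In the capacitated vehicle routing problem on trees (TCVRP), identical vehicles of capacity $C$ leave a depot at the root of a tree, serve customers, and return. Each customer must be served by a single vehicle. Labbé et al. [12] introduced the problem and gave a 2-approximation algorithm for the total distance.

Chandran and Raghavan [4, Lemma 2] gave a 2-approximation algorithm that repeatedly packs sub-trees into bins. Their proof shows more than a bound on distance: *every arc* carries at most twice as many vehicles as it does in any other solution. This matters on railway and river networks, where a track or a lock may admit only so many vehicles. It also covers the fleet size, which is the traffic on an arc placed above the depot. We ask how far this guarantee can be improved.

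Subsequent work has concentrated on distance. For unit demands, Jayaprakash and Salavatipour [10] gave a quasi-polynomial approximation scheme, and Mathieu and Zhou [14] a polynomial one. Becker and Paul [3] gave a scheme that exceeds the vehicle capacity slightly. Asymptotic schemes are known on paths [6, 17].

The closest result to ours is the $(3/2+\varepsilon)$-approximation algorithm of Mathieu and Zhou [15] for arbitrary unsplittable demands. Its main loss is one additional traversal of arcs that already carry two vehicles. Its other losses are bounded only after summing over the arcs, so it gives no guarantee for an individual arc. To our knowledge, 2 has remained the best published factor that holds on all arcs at once.

To state our result, identify each node $v$ other than the depot with the arc to its parent. Arc $v$ has an integer length $L_v\ge0$ and an integer *limit* $u_v\ge1$. Let $k_v(S)$ be the number of vehicles that use it in a solution $S$. The distance traveled is
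$$\operatorname{cost}(S)=2\sum_v L_vk_v(S).$$
We call $S$ *compliant* if $k_v(S)\le u_v$ for all $v$. The usual TCVRP is the case in which all limits equal the number of customers. Define
$$f_\varepsilon(1)=1,\qquad f_\varepsilon(k)=k+1+\lfloor\varepsilon k\rfloor\quad(k\ge2).$$

**Theorem 1.** *Let $0<\varepsilon\le1/4$. There is a deterministic algorithm that either correctly reports that no compliant solution exists, or returns a solution $S$ such that*

1. *$k_v(S)\le f_\varepsilon(u_v)$ on every arc $v$, and*
2. *$\operatorname{cost}(S)\le 2\sum_vL_v\max\{f_\varepsilon(k_v(S^*)),\,1+\varepsilon\}$ for every compliant solution $S^*$.*

*In particular, $k_v(S)\le\frac32u_v$ for all $v$, and $\operatorname{cost}(S)\le\frac32\operatorname{cost}(S^*)$. The running time is $F(\varepsilon)$ times a polynomial in the input length, where $F$ is computable and the polynomial does not depend on $\varepsilon$.*

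On a single arc, part 1 is the bin-packing guarantee of Fernandez de la Vega and Lueker [7]. Theorem 1 obtains it on all arcs with one set of routes. Section 6 shows that little room for improvement remains.

The main difficulty is the following. Small sub-trees can be solved by enumeration, and arcs with many vehicles can absorb the error of rounding a linear program. Wherever we put the boundary between the two methods, however, the arcs just above it are sensitive to a single enumerated choice. We place the boundary where the limits just above it are nearly implied by the limits below it. This fails on a small exceptional set. There we fix a solution in advance, and blend it gradually into the unknown compliant solution so that no arc pays much for the change.

Section 2 gives notation and three standard tools. Section 3 develops a linear programming formulation, and Section 4 rounds it. Section 5 handles small demands and proves Theorem 1. Section 6 gives lower bounds, and Section 7 concludes.

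## 2 Preliminaries

Except in Section 6, demands are scaled so that $C=1$. There are $n$ customers. Let $T(v)$ be the sub-tree formed by $v$ and its descendants, and $N(v)$ its set of customers. Let $n_v=|N(v)|$, and let $d_v$ be the total demand of $N(v)$.

A *route* is a nonempty set of customers of total demand at most 1. A *solution* is a partition of the customers into routes. A route traversed in depth-first order uses arc $v$ twice if it meets $N(v)$, and otherwise not at all [4, Lemma 1]. Thus $k_v(S)$ is the number of routes meeting $N(v)$, and $d_v\le k_v(S)\le n_v$.

We may assume that the depot has one child, that the customers are the leaves, and that every other node has two children. To arrange this, delete sub-trees without customers and insert arcs of length 0 and limit $n$. Then merge consecutive arcs that have the same customers below them, adding their lengths and keeping the smallest limit. From now on, "node" excludes the depot.

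Our first tool is the packing argument of [4, 12].

**Lemma 1.** *Every instance has a solution with $k_v\le1+\lfloor2d_v\rfloor$ for all $v$.*

*Proof.* Start with singleton routes and process the nodes bottom-up. At $v$, merge two routes inside $N(v)$ as long as both have demand below $1/2$. At most one route of demand below $1/2$ remains there. Later mergers do not increase $k_v$. □

The second is a form of the rounding theorems of Beck and Fiala [2] and Karp et al. [11].

**Lemma 2.** *Let $y\ge0$ be a rational vector. Suppose that some disjoint sets of its coordinates, called choices, each sum to 1. Let rows $a_i$ have tolerances $\Delta_i>0$ such that $\sum_i|a_{ij}|/\Delta_i\le1/2$ for every non-integral coordinate $j$. In polynomial time we can round each coordinate up or down, obtaining $\hat y$, so that every choice still sums to 1, a given linear cost does not increase, and $|a_i\cdot(\hat y-y)|\le\Delta_i$ for all $i$.*

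*Proof.* Let $I\neq\emptyset$ be the current set of non-integral coordinates. Call row $i$ active if $\sum_{j\in I}|a_{ij}|>\Delta_i$. Fewer than $|I|/2$ rows are active, and at most $|I|/2$ choices meet $I$. Hence some nonzero direction supported on $I$ preserves all active rows and all choices. Choose its sign so that the cost does not increase, move until another coordinate becomes integral, and repeat. A row stays constant while it is active, and changes by at most $\Delta_i$ afterwards. □

The third is the multiplicative weights method with an approximate oracle; see Arora et al. [1].

**Lemma 3.** *Let $g_1,\dots,g_m$ be affine functions bounded in absolute value by $B$ on a polytope $\mathcal D$. Suppose an oracle minimizes any convex combination of them over $\mathcal D$ within additive error $\gamma/3$. With a number of oracle calls polynomial in $B$, $1/\gamma$ and $\log m$, and polynomial additional work, we can either find a point of $\mathcal D$ with all $g_i\le\gamma$, or certify that no point has all $g_i\le0$.*

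## 3 Site Formulation

This section and the next prove the following statement, in which the error is measured against the number of customers below an arc.

**Theorem 2.** *Let $0<\eta<1$. In time bounded by a computable function of $\eta$ times a fixed polynomial, we can either correctly report that no compliant solution exists, or find a solution $S$ with*
$$k_v(S)\le u_v+\lfloor\eta n_v\rfloor\ \text{ for all }v,\qquad
\operatorname{cost}(S)\le2\sum_vL_v\bigl(k_v(S^*)+\lfloor\eta n_v\rfloor\bigr)$$
*for every compliant $S^*$.*

Let $h\ge2$ be an integer, which will be a large constant multiple of $1/\eta$. Set
$$J=3h^{h+1},\qquad\Gamma_j=h^{3j}\quad(1\le j\le J+1),\qquad W=\sum_{v:\,n_v>\Gamma_1}L_vn_v.$$
In Sections 3 and 4, constants hidden by $O(\cdot)$ are absolute.

We first tighten the limits bottom-up. Set $u_v=1$ at the leaves. At a node $v$ with children $v',v''$, replace $u_v$ by $\min\{u_v,u_{v'}+u_{v''}\}$. The compliant solutions do not change. Define the *saving* at $v$ by $\sigma_v=u_{v'}+u_{v''}-u_v\ge0$, with $\sigma_v=0$ at the leaves. The savings in $T(v)$ sum to $n_v-u_v\le n_v$.

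### 3.1 Choosing the Sites

A node is *maximal* with a property if it has the property and no proper ancestor does. A *region* is a sub-tree $T(\rho)$ whose root is maximal with $n_\rho\le\Gamma_{J+1}$. The regions partition the customers, and we treat each one separately.

For $1\le j\le J$, *band $j$* of the region consists of its nodes with $\Gamma_j<n_v\le\Gamma_{j+1}$. Fewer than $J/3$ bands have total saving above $3n_\rho/J$. Also, fewer than $J/3$ bands account for more than a $3/J$ fraction of the region's contribution to $W$. Select a band with neither property, and call its number $j$ the *index* of the region.

For $v$ in the region, let $\mu(v)$ be the total saving at the nodes of $T(v)$ that lie in the selected band. Call $v$ *crowded* if $\mu(v)>n_v/h$. A crowded node has $n_v>\Gamma_j$. We define two kinds of *sites*.

- A *frozen site* is a maximal crowded node.
- An *ordinary site* is a maximal node of the region with $n_v\le\Gamma_j$ that is not below a frozen site.

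The sets $N(s)$, over all sites $s$, partition the customers. A proper ancestor of a site is an *upper node*. An upper node inside a region of index $j$ has $n_v>\Gamma_j$.

Next we surround the frozen sites with nested sets of customers. This is a discrete version of the maximal-function construction of functions with small mean oscillation [5]. In each region, let $A_1$ consist of the customers of the frozen sites. For $1\le t<h$, let
$$A_{t+1}=\bigcup\bigl\{N(v):\ v\in T(\rho),\ |A_t\cap N(v)|>n_v/h\bigr\}.\tag{1}$$

**Lemma 4.** *In a region $T(\rho)$ of index $j$, we have $A_1\subseteq\dots\subseteq A_h$ and $|A_h|\le n_\rho/h$. If $v\in T(\rho)$ and $n_v\le\Gamma_j$, then each $A_t$ either contains $N(v)$ or is disjoint from it.*

*Proof.* Taking $v$ to be a leaf in (1) shows that the sets are nested. Summing over the maximal crowded nodes gives $|A_1|\le h\mu(\rho)\le3hn_\rho/J$. Summing over the maximal nodes in (1) gives $|A_{t+1}|\le h|A_t|$. Thus $|A_h|\le3h^hn_\rho/J=n_\rho/h$.

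We claim that each $A_t$ is a union of sets $N(w)$ with $n_w>\Gamma_j$. This holds for $t=1$. If it holds for $t$, then each such $w$ qualifies in (1). Every maximal node in (1) has a customer of $A_t$ below it, so it equals or is an ancestor of such a $w$. This proves the claim, which implies the last assertion. □

For $v$ in a region, let $\lambda_v$ be the fraction of $t\in\{1,\dots,h\}$ with $N(v)\subseteq A_t$. Consider all partitions of $N(\rho)$ into routes that respect the limits in $T(\rho)$. By enumeration, find one, denoted $S_\rho$, that minimizes
$$\sum_{v\in T(\rho)}\lambda_vL_vk_v(S_\rho).\tag{2}$$
If there is no such partition, no compliant solution exists.

### 3.2 The Model

An *option* for an ordinary site $s$ is any partition of $N(s)$ into routes that respects the limits in $T(s)$. A frozen site has just one option, the partition induced by $S_\rho$. A *piece* is a part of some option.

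**Input Parameters**

- $\Pi_s$: the set of options for site $s$.
- $c_\pi=\sum_{v\in T(s)}L_vk_v(\pi)$: the cost of an option $\pi\in\Pi_s$.
- $\mathcal R$: the routes that are unions of at most $2h$ pieces from distinct sites.

**Decision Variables**

- $z_\pi\ge0$: the weight of option $\pi$.
- $x_R\ge0$: the weight of route $R\in\mathcal R$.

For a piece $P$ of site $s$ and an upper node $v$, write
$$z[P]=\sum_{\pi\ni P}z_\pi,\qquad x[P]=\sum_{R:\,R\cap N(s)=P}x_R,\qquad x(v)=\sum_{R:\,R\cap N(v)\ne\emptyset}x_R.$$
Let $Z(z)=\sum_\pi c_\pi z_\pi$ and $X(x)=\sum_{v\text{ upper}}L_vx(v)$. The model minimizes $Z(z)+X(x)$ subject to
$$\sum_{\pi\in\Pi_s}z_\pi=1\qquad\text{for every site }s,\tag{3}$$
$$x[P]=z[P]\qquad\text{for every piece }P,\tag{4}$$
$$x(v)\le u_v+3n_v/h\qquad\text{for every upper node }v.\tag{5}$$
Constraint (3) selects an option at each site. Constraint (4) places the selected pieces on routes, and constraint (5) imposes slightly relaxed limits.

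The options at the frozen sites may have nothing in common with any compliant solution of the whole instance. The next lemma shows that fixing them does little harm.

**Lemma 5.** *For every compliant $S^*$, the model has a feasible point with*
$$Z+X\le\sum_vL_vk_v(S^*)+3W/h.$$
*At this point $hZ$ is an integer, $X\le W$, and $\sum_Rx_R\le n$.*

*Proof.* For $t=1,\dots,h$, form a solution $S^t$ as follows. In every region, remove the customers of $A_t$ from their routes in $S^*$, and serve them by the routes of $S_\rho$ restricted to $A_t$. On a frozen site, $S^t$ induces the prescribed option. On an ordinary site, Lemma 4 shows that it induces the same partition as either $S^*$ or $S_\rho$. This partition is an option.

Consider a node $v$ in a region. If $N(v)\subseteq A_t$, then $k_v(S^t)=k_v(S_\rho)$. Otherwise,
$$k_v(S^t)\le k_v(S^*)+|A_t\cap N(v)|.$$
The values of $t$ in the second case form an initial segment of $\{1,\dots,h\}$. By (1), all but the last of them satisfy $|A_t\cap N(v)|\le n_v/h$. The last satisfies $|A_t\cap N(v)|\le n_v$. Therefore
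$$\frac1h\sum_{t=1}^hk_v(S^t)\le\lambda_vk_v(S_\rho)+(1-\lambda_v)k_v(S^*)+\frac{2n_v}h.\tag{6}$$
By Lemma 4, the last term can be omitted if $n_v\le\Gamma_1$. For $v$ above the regions, the size bound in Lemma 4 gives $k_v(S^t)\le k_v(S^*)+n_v/h$ for all $t$.

It follows that the average of $k_v(S^t)$ is at most $u_v+2n_v/h$ at every node. Moreover, the restriction of $S^*$ to a region is a candidate in the minimization of (2). Multiplying the bounds above by $L_v$ and summing therefore gives
$$\frac1h\sum_t\sum_vL_vk_v(S^t)\le\sum_vL_vk_v(S^*)+2W/h.$$

It remains to split routes that meet too many sites. For each route of $S^t$, process the upper nodes bottom-up, carrying a remainder of fewer than $h$ pieces. At a site, the remainder is the route's piece there, if any. At an upper node, join the remainders of the two children, and detach the union as a new route if it has at least $h$ pieces. The final remainder, if nonempty, is also a route.

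All resulting routes belong to $\mathcal R$, and the options are unchanged. A route detached within $T(v)$ contains at least $h$ customers of $N(v)$. Hence the count at an upper node $v$ increases by at most $n_v/h$. The average of the $h$ resulting solutions is the required point. □

### 3.3 Solving the Model

The set $\mathcal R$ is too large to list within our time bound, so we solve the model approximately.

**Lemma 6.** *In time bounded by a computable function of $h$ times a fixed polynomial, we can either certify that no compliant solution exists, or find $x,z\ge0$ satisfying (3) and*
$$\sum_P|x[P]-z[P]|\le1,\qquad x(v)\le u_v+3n_v/h+1\ \text{ for all upper }v,$$
*such that $Z+X\le\sum_vL_vk_v(S^*)+5W/h$ for every compliant $S^*$.*

*Proof.* The number of options and the number $p$ of pieces are at most $n$ times a function of $h$. For targets $Z_0$ and $X_0\in[0,W]$, let
$$\mathcal D=\Bigl\{(x,z)\ge0:\ \sum_Rx_R\le n,\ z\text{ satisfies (3)},\ Z(z)\le Z_0\Bigr\}.$$
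We test the targets by applying Lemma 3 with $\gamma=1/(p+h)$ to the functions
$$\pm(x[P]-z[P]),\qquad x(v)-u_v-3n_v/h,\qquad(X(x)-X_0)/W.$$
The last function is omitted if $W=0$, and the test fails at once if $\mathcal D$ is empty. All the functions are $O(n)$ in absolute value on $\mathcal D$.

The oracle problem separates into two parts. The part in $z$ is an explicit linear program. The part in $x$ is minimized either at $x=0$ or by putting weight $n$ on one route. The coefficient of a route is a sum of at most $2n$ terms in $[-1,1]$, one for each of its pieces and one for each upper node it visits.

Round these terms to multiples of $\gamma/(12n^2)$. This loses at most $\gamma/3$ in the minimization. For each site or upper node, each rounded sum, and each number of pieces up to $2h$, compute the least demand of a corresponding union of pieces from distinct sites in its sub-tree. The table at an upper node is obtained by combining the tables of its children, adding the node's own term when the union is nonempty. The tables have size polynomial in $n$, $p$ and $h$. Demands are not rounded, so the table at the top identifies a best route for the rounded terms.

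Now try each $X_0\in\{0,W/h,\dots,W\}$. If the test succeeds for $Z_0=n\sum_vL_v$, use bisection to find a multiple $Z_0$ of $1/h$ such that it succeeds at $Z_0$ and fails at $Z_0-1/h$. Among the points obtained, return one with least $Z+X$.

Suppose $S^*$ is compliant, and let $Z^*,X^*$ be the values from Lemma 5. For the least $X_0\ge X^*$, the test succeeds whenever $Z_0\ge Z^*$. Bisection therefore ends with $Z_0\le Z^*$. The point obtained has $Z\le Z^*$ and $X\le X_0+\gamma W\le X^*+2W/h$. In particular, if no point is obtained, no compliant solution exists. □

## 4 Rounding the Formulation

Let $(x,z)$ be given by Lemma 6. We round options and routes together. We then reconcile them by linear grouping [7] among pieces that are close in depth-first order.

### 4.1 Pools and Groups

A *unit* is either an ordinary site $s$, with weight $n_s$, or a single piece of a frozen site, with weight 1. Under any selection of options, the number of pieces a unit supplies is at most its weight.

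For each index $j$, list the units from all regions of that index in depth-first order of their sites. Each has weight at most $\Gamma_j$. Cut the list into consecutive *pools* of weight in $[h^2\Gamma_j,2h^2\Gamma_j)$, allowing the last pool to be lighter.

Sort all possible pieces of a pool by non-decreasing demand. Cut this list into consecutive *groups* $G$ with
$$h\Gamma_j\le\sum_{P\in G}z[P]<h\Gamma_j+1,$$
again allowing the last group to be lighter. This is possible because $z[P]\le1$. A pool has at most $2h+1$ groups.

### 4.2 Selecting Options and Routes

We apply Lemma 2 with the choices (3), the cost $Z$, and two families of rows. The first family contains, for each group $G$ of index $j$, the two rows $\sum_{P\in G}z[P]$ and $\sum_{P\in G}x[P]$. Each has tolerance $2\Gamma_j$.

The second family controls the traffic on upper arcs. For a site $w$, put $a_{wR}=1$ if $R$ visits $w$. For an upper node $w$, put $a_{wR}=-1$ if $R$ visits both children of $w$. All other entries are 0. By induction on the tree, for every upper node $v$,
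$$\sum_{w\in T(v)}a_{wR}=\begin{cases}1&\text{if $R$ meets }N(v),\\0&\text{otherwise.}\end{cases}\tag{7}$$
In particular, $\sum_w|a_{wR}|\le4h$. Number the sites and upper nodes in depth-first order. For every dyadic interval $I=\{i2^\ell+1,\dots,(i+1)2^\ell\}$ of these numbers, include the row $\sum_R\sum_{w\in I}a_{wR}x_R$ with tolerance $64h\,2^{\ell/2}$.

We check the hypothesis of Lemma 2. Options of frozen sites are already integral. For an option of an ordinary site, the scaled column sum is at most $\Gamma_j/(2\Gamma_j)=1/2$. For a route, it is at most
$$\frac{2h}{2\Gamma_1}+\sum_{\ell\ge0}\frac{4h}{64h\,2^{\ell/2}}<\frac12.$$

We obtain integral vectors $\hat x,\hat z$ with $Z(\hat z)\le Z(z)$. The sites and upper nodes of $T(v)$ form an interval of fewer than $2n_v$ numbers. This interval is a disjoint union of dyadic intervals, at most two of each length. Hence (7) gives
$$\hat x(v)\le x(v)+O(h\sqrt{n_v}).\tag{8}$$

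### 4.3 Loading the Vehicles

The vector $\hat z$ selects one option at each site. Call the pieces of these options *selected*. For each $R$, create $\hat x_R$ vehicles, each having one *slot* for every piece of $R$. A slot belongs to the site and the group of that piece.

In a pool of index $j$, each group has at most $h\Gamma_j+1+2\Gamma_j$ selected pieces. Each group but the last has at least $h\Gamma_j-1-2\Gamma_j$ slots. Put as many selected pieces of each group as possible into distinct slots of the next group. The ordering by demand ensures that no vehicle is overloaded. Give every leftover piece its own vehicle, discard empty vehicles, and call the resulting solution $S$.

Each group other than the last two leaves at most $4\Gamma_j+2$ pieces over. Thus a pool has $O(h\Gamma_j)$ leftover pieces in all.

*Proof of Theorem 2.* We distinguish three kinds of nodes.

*Nodes at or below a site.* Pieces are never split, so $k_v(S)$ is at most the count in the selected option, and hence at most $u_v$. These nodes contribute at most $Z(z)$ to $\sum_vL_vk_v(S)$.

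*Upper nodes in a selected band.* Such a node $v$ is not crowded, and all upper nodes in $T(v)$ lie in the same band. A site $s$ supplies at most $u_s$ pieces. Therefore, whichever options were selected,
$$k_v(S)\le\sum_{\text{sites }s\in T(v)}u_s=u_v+\sum_{\text{upper }w\in T(v)}\sigma_w\le u_v+\mu(v)\le u_v+\frac{n_v}h.$$
Since $k_v(S)\le n_v$, the choice of bands shows that these nodes contribute at most $3W/J\le W/h$ to $\sum_vL_vk_v(S)$.

*All other upper nodes.* Such a node $v$ satisfies $n_v>\Gamma_{j+1}$ for every index $j$ that occurs among the sites below it. A vehicle meeting $N(v)$ is counted by $\hat x(v)$, unless it carries a piece from $N(v)$ that is left over or is placed in a slot of a site outside $T(v)$. We count these pieces.

For each index $j$, the units below $v$ are consecutive in their list. Among the pools containing them, all but the first and last lie entirely below $v$ and have weight at least $h^2\Gamma_j$. Each such pool contributes only its $O(h\Gamma_j)$ leftover pieces. The total weight below $v$ is at most $n_v$, so these pools contribute $O(n_v/h)$ pieces over all indices.

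The first and last pools of index $j$ together contain at most $4h^2\Gamma_j=4\Gamma_{j+1}/h$ selected pieces. These bounds grow geometrically in $j$, so their sum is also $O(n_v/h)$. Since $n_v>\Gamma_2=h^6$, inequality (8) now gives
$$k_v(S)\le x(v)+O(n_v/h).$$

We combine the three cases with Lemma 6. For an absolute constant $K\ge1$, every node has $k_v(S)\le u_v+Kn_v/h$, with no excess when $n_v\le\Gamma_1$. Also,
$$\sum_vL_vk_v(S)\le\sum_vL_vk_v(S^*)+\sum_{v:\,n_v>\Gamma_1}L_v\frac{Kn_v}h.$$
Take $h=\lceil2K/\eta\rceil$. If $n_v>\Gamma_1$, then $\eta n_v\ge1$, so $Kn_v/h\le\eta n_v/2\le\lfloor\eta n_v\rfloor$. □

## 5 Approximation Algorithm

When demands are small, $n_v$ can be far larger than $u_v$. We therefore combine customers into *bundles* before applying Theorem 2. The construction adapts the clusters, cells and threshold cells of Mathieu and Zhou [15], which build on [3]. Our task is to bound its loss on each arc.

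Let $\theta=1/\lceil14/\varepsilon\rceil$. If $d_v>u_v$ for some $v$, no compliant solution exists. Otherwise, contract each maximal sub-tree $T(v)$ with $u_v=1$ into one customer. The contracted arcs carry one vehicle, both in every compliant solution and in our output. After this step only leaves have limit 1. If the total demand is at most 1, we use a single vehicle and stop.

### 5.1 Forming the Bundles

The *skeleton* consists of the nodes with $d_v\ge\theta$. For each leaf $v$ of the skeleton, we make $N(v)$ a bundle *attached* at $v$. This bundle is a single customer or has demand below $2\theta$.

A *chain* starts at a skeleton node with zero or two skeleton children. It continues upward as far as possible through nodes with exactly one skeleton child. Each of the latter nodes has a second child outside the skeleton. The customers below that child form the node's *twig*, whose demand is below $\theta$.

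Consider consecutive twigs at nodes $v_a,\dots,v_b$ of a chain, listed upward. We call $v_a$ their *bottom* and $v_b$ their *top*. They *span* the arcs $v_a,\dots,v_{b-1}$. We divide the twigs of each chain in two steps, both greedy and starting from the bottom.

1. Form *runs*. Start a run with the next twig, and extend it as long as its demand stays at most $\theta^3$.
2. Divide each run into *cells*. If the run spans length $\Lambda$, extend a cell as long as it spans length at most $\theta\Lambda$.

A run has at most $1/\theta$ cells. Indeed, each cell but the last, together with the next arc, covers length more than $\theta\Lambda$. The customers of each cell form a bundle, attached at the bottom of the cell.

The *bundled instance* has the skeleton as its tree and the bundles as its customers. Any solution of it gives a solution of the original instance with no more vehicles on any skeleton arc. This is because a bundle containing a customer of $N(v)$ is attached in $T(v)$. Every arc outside the skeleton receives exactly one vehicle.

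**Lemma 7.** *For every skeleton node $v$, at most $5d_v/\theta^4$ bundles are attached in $T(v)$.*

*Proof.* There are at most $d_v/\theta$ skeleton leaves in $T(v)$, so at most $2d_v/\theta$ chains meet $T(v)$. A run together with the first twig of the next run has demand above $\theta^3$. Summing this inequality counts each twig at most twice. Hence at most $2d_v/\theta+2d_v/\theta^3$ runs have their bottom in $T(v)$. The number of bundles is at most $d_v(\theta^{-1}+2\theta^{-2}+2\theta^{-4})\le5d_v/\theta^4$. □

**Lemma 8.** *Let $S^*$ be any solution, and write $k_v=k_v(S^*)$. The bundled instance has a solution $S'$ with $k_v(S')\le k_v+1+\lfloor13\theta k_v\rfloor$ on every skeleton arc. Moreover, with sums taken over the skeleton,*
$$\sum_vL_vk_v(S')\le\sum_{v:\,k_v=1}(1+\theta)L_v+\sum_{v:\,k_v\ge2}L_v\bigl(k_v+1+\lfloor13\theta k_v\rfloor\bigr).\tag{9}$$

*Proof.* The numbers $k_v$ do not decrease as we move up a chain. Call a run *critical* if its bottom $a$ and top $b$ satisfy $k_a<k_b$ and $k_a<1/\theta$. A critical run has more than one twig, so its demand is at most $\theta^3$. The critical runs of a chain have distinct values of $k_a$, so there are fewer than $1/\theta$ of them. In each critical run, *set aside* every cell whose top $w$ has $k_w\ge2$.

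We assign the other bundles by the forest argument of Lenstra et al. [13]. A bundle of demand zero goes to any vehicle of $S^*$ that serves part of it. For the rest, form a bipartite graph between vehicles and bundles. The weight of an edge is the demand that the vehicle serves in the bundle, and edges of weight zero are deleted.

Shift weight alternately around cycles until the graph is a forest. This preserves the total weight at every vertex. Assign each bundle of degree 1 to its neighbor, so that no vehicle is overloaded. Call the bundles of larger degree *split*. A split bundle is not a single customer, so its demand is below $2\theta$. After rooting the forest, we can associate each split bundle with one of its children. Distinct split bundles are thus associated with distinct vehicles that serve part of them in $S^*$.

Finally, serve the split bundles and the cells set aside with new vehicles, using Lemma 1. This defines $S'$.

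*Original vehicles.* Fix a skeleton node $v$. Every bundle attached in $T(v)$ is contained in $N(v)$, except possibly one cell that spans $v$. An original vehicle can therefore be new on arc $v$ only by receiving this cell. In that case the top $w$ of the cell has $k_w>k_v\ge1$. As the cell was not set aside, its run is not critical, and so $k_v\ge1/\theta$. Hence at most $k_v+\lfloor\theta k_v\rfloor$ original vehicles use arc $v$.

*New vehicles.* At most $k_v+1$ split bundles are attached in $T(v)$. Together with the cells set aside there, they have demand at most
$$2\theta(k_v+1)+\frac{2d_v}\theta\cdot\frac1\theta\cdot\theta^3\le6\theta k_v.$$
By Lemma 1, at most $1+\lfloor12\theta k_v\rfloor$ new vehicles use arc $v$. This proves the first assertion.

*Distance.* Suppose that $k_v=1$. A bundle contained in $N(v)$ is neither split nor set aside. A cell spanning $v$ is either set aside, or has a top $w$ with $k_w=1$. It follows that $k_v(S')=1$ unless $v$ is spanned by a cell that was set aside.

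It remains to treat a critical run whose bottom $a$ has $k_a=1$. Let $v$ be any arc spanned by this run. Apart from cells set aside from this run, all bundles attached in $T(v)$ go to the one vehicle that visits $a$ in $S^*$. The cells set aside have total demand at most $\theta^3<1/2$, so Lemma 1 puts at most one new vehicle on $v$. Thus $k_v(S')\le2$ throughout the run.

Consequently, $k_v(S')$ exceeds $k_v$ only on arcs spanned by the lowest cell set aside, and there only by 1. These arcs make up at most a $\theta$ fraction of the length spanned by the run. Over the arcs of the run we therefore have
$$\sum L_vk_v(S')\le\sum L_v(k_v+\theta),$$
which is at most their contribution to the right side of (9). Different runs span disjoint sets of arcs. On all other arcs, (9) holds term by term. □

### 5.2 The Complete Algorithm

After the initial contraction, the algorithm has four steps.

1. Form the bundled instance.
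2. Give each skeleton arc the limit $u'_v=u_v+1+\lfloor13\theta u_v\rfloor$.
3. Apply Theorem 2 with $\eta=\theta^5/5$.
4. If a solution is found, replace each bundle by its customers. Otherwise report that no compliant solution exists.

*Proof of Theorem 1.* If $S^*$ is compliant, the solution $S'$ of Lemma 8 respects the limits $u'$. A negative report is therefore correct.

By Lemma 7, the error term of Theorem 2 on a skeleton arc $v$ is at most $\lfloor\theta d_v\rfloor$. Since $d_v\le u_v$, the arc carries at most $u_v+1+\lfloor14\theta u_v\rfloor$ vehicles. Arcs of limit 1 and arcs outside the skeleton carry one vehicle. As $14\theta\le\varepsilon$, part 1 follows.

For part 2, apply the distance bound of Theorem 2 to $S'$ and use (9). The additional term on arc $v$ is at most $\lfloor\theta k_v(S^*)\rfloor$, which vanishes when $k_v(S^*)=1$. This gives the stated bound.

For $\varepsilon\le1/4$ we have $f_\varepsilon(2)=3$, $f_\varepsilon(3)=4$, and $f_\varepsilon(k)\le5k/4+1\le3k/2$ for $k\ge4$. Also $1+\varepsilon\le3/2$. This proves both bounds with factor $3/2$. All steps other than step 3 take polynomial time. □

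**Corollary 1.** *There is a polynomial algorithm that, whenever a compliant solution exists, finds a solution with at most $u_v+o(u_v)$ vehicles on every arc $v$. It retains both factor $3/2$ guarantees of Theorem 1.*

*Proof.* Take $F(1/t)$ to be an explicit, increasing and unbounded function of the integer $t$. Use $\varepsilon(n)=1/t$, where $t\ge4$ is largest with $F(1/t)\le n$, or $t=4$ if there is none. The running time is polynomial, and $\varepsilon(n)$ decreases to 0. A limit above $n$ cannot be exceeded. For $u_v\le n$, the excess is at most $1+\varepsilon(n)u_v\le1+\varepsilon(u_v)u_v$. □

## 6 Lower Bounds

**The algorithm must use the limits.** Let $C=2p$. Below one common arc, place $p$ branches, each with $p+1$ customers of demand 1. Limits of 1 on the branches can be met. Alternatively, a limit of $\lceil(p+1)/2\rceil$ on the common arc can be met. But every solution has at least two vehicles on some branch, or $p$ vehicles on the common arc. The factor 2 on each arc in [4, 12] is therefore best possible for algorithms that, like theirs, do not see the limits.

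**The additional vehicle is necessary.** Fix $k\ge2$. Take an instance of Partition [8] with total size $2C$, add $k-2$ customers of demand $C$, and place all customers below one arc of limit $k$. Deciding whether this limit can be met is $\mathcal{NP}$-hard. Thus the value $f_\varepsilon(k)=k+1$, which Theorem 1 attains for all $2\le k<1/\varepsilon$, is optimal unless $\mathcal P=\mathcal{NP}$. The case $k=2$ shows the same for the factor $3/2$.

**The excess must be nearly linear.** On a single arc, an excess of $O(\log u)$ is achievable in randomized polynomial time [9]. On trees, Corollary 1 cannot be improved by any fixed power of $u$.

We use the following theorem of Petrank [16]. There are constants $b$ and $\alpha>0$ for which the following problem is $\mathcal{NP}$-hard. The input is a three-dimensional matching instance with $q$ elements on each side, each element lying in at most $b$ triples. The task is to distinguish instances with a perfect matching from those in which every matching has at most $(1-\alpha)q$ triples.

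**Theorem 3.** *Fix $A>0$ and $0<\delta\le1$. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm finds, whenever a compliant solution exists, a solution with $k_v\le u_v+Au_v^{1-\delta}$ on all arcs. This holds even for polynomially bounded integer demands and capacity.*

*Proof.* We start with a version of the reduction to 4-Partition in [8]. We may assume that $q$ is large and that every element lies in a triple. Let $\tau\le bq$ be the number of triples, and number the elements on each side from 1 to $q$. Each customer has eight digits: four type digits, three name digits, and a flag. Digits not specified below are zero.

- An element $e$ on side $i$ gives as many customers as there are triples containing it. They have type digit $i$ equal to 1 and name digit $i$ equal to $e$. One is *real* and the others are *dummies*. On side 1, the flag is 0 for the real customer and 2 for a dummy. On sides 2 and 3, it is 1 for the real customer and 0 for a dummy.
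- A triple $(e_1,e_2,e_3)$ gives one customer with type digit 4 equal to 1 and name digits $q-e_1$, $q-e_2$, $q-e_3$.

Let $r=4q+9$. The demand of a customer is $r^8$ plus the number represented by its digits in base $r$. The capacity $C$ is $4r^8$ plus the number represented by $(1,1,1,1,q,q,q,2)$. Every demand exceeds $C/5$, and the total demand is $\tau C$.

Sums of at most four demands produce no carries. Hence a route is full exactly when it consists of a triple customer and one customer for each element of that triple, these three being all real or all dummies. A perfect matching gives a partition into $\tau$ full routes. If all matchings have at most $(1-\alpha)q$ triples, then in any partition into routes, at least $\alpha q$ real customers lie in routes that are not full. There are then at least $\alpha q/4$ such routes.

Choose a polynomially bounded integer $m>(A\tau C)^{1/\delta}$. Below a common arc of limit $m\tau$, place $m$ branches of limit $\tau$, each holding a copy of these customers. A perfect matching gives a compliant solution.

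Now suppose that all matchings have at most $(1-\alpha)q$ triples, and that some solution meets the bounds in the theorem. Restrict its routes to one branch. Their total unused capacity is at most $A\tau^{1-\delta}C$. So at most $5A\tau^{1-\delta}<\alpha q/4$ of them have unused capacity $C/5$ or more. Some restricted route therefore has unused capacity at least 1 and below $C/5$. No further customer fits in it, so it is an entire route of the solution.

Every branch contains such a route. The number of vehicles on the common arc is therefore at least
$$m\tau+m/C>m\tau+A(m\tau)^{1-\delta},$$
a contradiction. Checking the output of the supposed algorithm would thus distinguish the two cases of Petrank's theorem. □

## 7 Conclusions

Given limits that can be met, the factor 2 on each arc can be replaced by $(1+\varepsilon)u+1$ vehicles, with no excess on arcs of limit 1. The same routes are within $3/2$ of the best compliant distance. In polynomial time the excess can be made $o(u)$, but not $O(u^{1-\delta})$ unless $\mathcal P=\mathcal{NP}$.

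These results are theoretical. Enumeration in the regions makes our bound on $F(\varepsilon)$ triply exponential in a polynomial in $1/\varepsilon$, and we have not implemented the algorithm. It remains open whether a singly exponential dependence suffices, and whether a simple packing procedure attains the factor $3/2$ on every arc.
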